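\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Uh}{\widehat U}
\newcommand{\Vh}{\widehat V}
\newcommand{\At}{\widetilde A}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\en}{en}
\DeclareMathOperator{\viol}{viol}

\title{CUR Completion for Arbitrarily Observed Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CUR algorithms and nuclear norm minimization recover a low rank matrix exactly from few entries, provided that the observed positions are well spread. For an arbitrary set of positions, algebraic theory identifies the missing entries that are determined, but gives no efficient way to compute them. We close this gap, up to a polylogarithmic factor in the rank, for matrices with random singular vectors and arbitrary singular values. For \emph{every} observation pattern, a polynomial time algorithm recovers at rank $r$ each entry that the pattern generically determines at rank $r\ln^{O(1)}n$. No algorithm can recover an entry that is undetermined at rank $r$. In particular, under \emph{any} unknown sampling distribution that is independent of the $n\times n$ matrix, $nr\ln^{O(1)}n/\epsilon$ samples suffice to recover, to any precision, entries of expected total probability $1-\epsilon$. This is optimal up to the logarithmic factor.
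\end{abstract}

\section{Introduction}
Partially observed matrices arise in recommendation, crowdsourcing and gene expression studies. In these applications the analyst seldom chooses which entries are seen. Users form communities, workers receive batches of related tasks, and different laboratories measure overlapping panels of genes. Some regions of the matrix are dense, others are sparse, and others are never sampled.

Exact recovery theory says little about such data. The CUR$+$ algorithm of Xu, Jin and Zhou~\cite{XJZ} uses uniformly sampled rows, columns and entries, and those authors leave non-uniform observations to future work. The standard guarantees for nuclear norm minimization also assume that every position has a good chance of being observed.

Two general tools apply to an arbitrary set $\Omega$ of positions. Norm-based regression is efficient, but its guarantees are approximate, with a sample size polynomial in the inverse precision. The algebraic approach is exact. It describes the set $\cl_r(\Omega)$ of entries that $\Omega$ determines, up to finitely many choices, in a generic rank-$r$ matrix~\cite{SC,KTT}. Finding their values, however, means solving a system of quadratic equations. This leaves a basic question: can the entries that a pattern determines also be computed?

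We show that they can, after a polylogarithmic loss in the rank, in the random orthogonal model of Cand\`es and Recht~\cite{CR}. Our algorithm, \textbf{CUR$\star$}, recovers a rank-$r$ matrix on all of $\cl_R(\Omega)$, where $R=r\ln^{O(1)}n$. There is no assumption on $\Omega$, and $R$ depends on neither the condition number nor the precision. The algorithm maintains completed submatrices, extends them by the CUR formula, and joins them by weighted nuclear norm minimization. A combinatorial argument shows that it cannot stop while an entry of $\cl_R(\Omega)$ is missing. A probabilistic argument shows that each convex program is exact.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the algorithm and its guarantees, and Section~\ref{sec:conclusion} lists open problems. All proofs are in the appendix.

\section{Related Work}\label{sec:related}
\paragraph{CUR matrix decomposition}
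A rank-$r$ matrix is determined by any rows and columns whose intersection has rank $r$. This identity underlies skeleton and CUR approximation~\cite{GTZ,DMM}. It leads to exact recovery of incoherent matrices from $O(nr\ln r)$ entries when whole rows and columns can be requested~\cite{XJZ}. For a given pattern one can repeatedly fill in minors with one missing entry~\cite{KTT}, but sparse patterns may contain no such minor.

\paragraph{Matrix completion}
Following~\cite{CR,Gross}, the optimal bound $O(nr\ln n)$ for incoherent matrices under uniform sampling was recently obtained in~\cite{Hariri,Yan}. Semi-random results allow extra observations on top of a uniform sample~\cite{CG,KLLST}. Bhojanapalli and Jain~\cite{BJ} treat regular patterns with a nearly optimal spectral gap, using $O(nr^2)$ entries under a strong incoherence condition. Approximate recovery for general distributions and patterns is studied in~\cite{SS,LS}.

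\paragraph{Arbitrary patterns}
Conditions for finite and unique completability appear in~\cite{SC,KTT,PBN}. Efficient exact algorithms are known for rank one~\cite{CD} and for particular families of patterns~\cite{Cosse}. To our knowledge, no polynomial time algorithm was known to approach the algebraic limit on every pattern when $r\ge2$. If both the pattern and the values are adversarial, finding a completion of fixed rank is NP-hard~\cite{Peeters}.

Our proof uses several known ideas: dual certificates~\cite{CR}, their iterative correction~\cite{Gross}, degree weights~\cite{SaS}, expander decomposition~\cite{KVV}, and the treatment of solved parts as rigid bodies~\cite{Tay,KW}. Gross's correction scheme draws fresh positions in every round. Our positions are fixed, so we obtain fresh randomness by splitting each Gaussian factor into independent summands.

\section{CUR$\star$ for Arbitrarily Observed Matrices}\label{sec:main}
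Let $M=U_0\Sigma V_0^\top\in\R^{n\times m}$, with $n\ge m$. The matrices $U_0,V_0$ are independent and uniformly distributed with $r$ orthonormal columns, and $\Sigma$ is any diagonal matrix with diagonal entries in $[1/\kappa,1]$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The letters $c,C$ denote positive absolute constants that may change between uses.

\subsection{CUR$\star$ Algorithm}
We may assume that $r$ is even. Otherwise we add a known matrix $xy^\top$, with $x,y$ independent uniform unit vectors, and subtract it at the end. Given its singular values, the sum follows the same model with rank $r+1$. Set
\[
L=\lceil\ln 3n\rceil,\qquad k=rL^{C_0},\qquad \gamma=c/L^2,
\]
where $C_0$ is a sufficiently large absolute constant.

Rows and columns are the vertices of a bipartite graph whose edge set $H$ consists of the known positions. The algorithm also keeps a set of \emph{active} vertices and a set of \emph{blocks}. A block is a rectangle $I\times J\subseteq H$ of active vertices with $|I|,|J|\ge k$. Neighbors and edges always refer to the active part of $H$. An active vertex is \emph{attached} to a block $B$ if $B$ is the only block containing it and it has fewer than $4k$ neighbors outside $B$. All other active vertices are \emph{free}.

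Initially $H=\Omega$, all vertices are active, and there are no blocks. While some vertex is active, apply the first applicable rule below.
\begin{enumerate}
\item If a vertex has fewer than $4k$ neighbors, deactivate it and forget all blocks.
\item If a row $i$ outside a block $I\times J$ has a set $J'\subseteq J$ of $k$ neighbors, compute
\begin{equation}\label{eq:cur}
M_{i,J}=M_{i,J'}(M_{I,J'})^\dagger M_{I,J}
\end{equation}
and add $i$ to the block. Treat columns in the same way. Equal blocks are identified.
\item If a block has fewer than $k$ free vertices, and fewer than $4k^2$ edges leave it from its attached vertices, deactivate those attached vertices and forget all blocks.
\item Build the webs defined below. Choose one whose rectangle contains a position outside $H$ or a vertex in no block. Complete that rectangle by (\ref{eq:opt}) and make it a block.
\end{enumerate}
Computed positions are added to $H$. Whenever $H$ grows, reactivate all vertices and forget all blocks.

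\paragraph{Webs}
Form a bipartite multigraph with one \emph{single node} for each free vertex and two \emph{side nodes} for each block, one for its rows and one for its columns. An attached vertex is assigned to the corresponding side of its block. The edges of this multigraph are called \emph{links}, and are of three kinds.
\begin{itemize}
\item \emph{Bars.} An attached vertex selects all its edges leaving its block. A free vertex in exactly one block selects $4k$ edges leaving that block. A vertex in no block selects any $4k$ of its edges. Each selected edge gives one link between the nodes of its ends.
\item \emph{Pins.} A free vertex has $4k$ parallel links to the opposite side of each block containing it.
\item \emph{Ties.} The two sides of each block are joined by $16k^2$ parallel links.
\end{itemize}
Starting with one piece, repeat two operations. Discard any node that has lost more than three quarters of its original degree. If there is none, split a piece whose normalized spectral gap is below $\gamma$ along a Cheeger cut, and delete the cut links. The final pieces are the \emph{webs}. The rectangle of a web consists of all rows and columns represented by its nodes. A side node represents the entire side of its block.

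Fix a web, and let $d_a$ be the degree of node $a$ in it. List the rows represented by each row node, allowing repetitions between nodes, and do the same for columns. Let $M_{\rm w}$ be the corresponding matrix of entries of $M$. The diagonal matrix $D$ divides the weight $d_a$ equally among the rows of node $a$. The block diagonal projection $\Pi$ equals $1$ on a single node, and on the row side of $I\times J$ it projects onto the column space of $M_{I,J}$. Define $D',\Pi'$ in the same way for columns. We solve
\begin{equation}\label{eq:opt}
\min_X\ \|D^{1/2}XD'^{1/2}\|_*\quad\text{subject to}\quad X=\Pi X\Pi',\quad \Rt_H(X)=\Rt_H(M_{\rm w}),
\end{equation}
where $\Rt_H$ keeps the entries at known positions and sets the others to zero.

\subsection{Guarantee for CUR$\star$}
Assign generic vectors $p_i,q_j\in\R^R$ to the rows and columns. A \emph{stress} is a matrix $\omega$ such that
\[
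\sum_j\omega_{ij}q_j=0\ \text{ for all } i,\qquad \sum_i\omega_{ij}p_i=0\ \text{ for all } j.
\]
The \emph{closure} $\cl_R(\Omega)$ consists of $\Omega$ and all positions $e$ for which some stress supported on $\Omega\cup\{e\}$ has $\omega_e\ne0$. This is closure under linear span for the differentials of the functions $p_i^\top q_j$. It is the set of entries that $\Omega$ determines up to finitely many choices at rank $R$~\cite{KTT}.

\begin{thm}\label{thm:main} (\textbf{Arbitrary Observation Pattern})
There is an absolute constant $C$ such that the following holds with $R=rL^C$. For every fixed $\Omega\subseteq[n]\times[m]$, CUR$\star$ ends with a set
\[
H\supseteq\cl_R(\Omega)
\]
that does not depend on the values of $M$. With probability at least $1-n^{-10}$, for every $\eta\in(0,1)$, it computes all entries in $H$ to within $\eta$. The running time, and the number of bits read from each observed entry, are polynomial in $n$ and $\ln(\kappa/\eta)$.
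\end{thm}

\paragraph{Remark}
If $\Omega$ determines a generic matrix of rank $R$, all of $M$ is recovered. The proof also shows that one weighted nuclear norm program suffices for any pattern of minimum degree $k$ and spectral gap $\gamma$. For random singular vectors, this replaces the quadratic dependence on $r$ in~\cite{BJ} by a linear one, and needs much weaker expansion.

Since at most $R(n+m)$ of the differentials can be independent, we obtain a sample bound for every distribution.

\begin{thm}\label{thm:dist} (\textbf{Arbitrary Sampling Distribution})
Let $\Omega$ consist of $N$ independent draws, independent of $M$, from any distribution $\mathcal D$ on positions. The set $H$ of Theorem~\ref{thm:main} satisfies
\[
\E\,\mathcal D(H)\ge 1-\frac{R(n+m)}{N+1}.
\]
Moreover, suppose that entries are requested in any fixed order, and an entry is read only if it is outside the set $H$ obtained from earlier reads. Then at most $R(n+m)$ entries are ever read.
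\end{thm}

Both results are tight apart from the factor $R/r$. To see this we use Gaussian factors, whose product is a mixture of random orthogonal models.

\begin{thm}\label{thm:lower} (\textbf{Limits of Recovery})
Let $M=UV^\top$ with independent standard Gaussian factors having $r$ columns. If $e\notin\cl_r(\Omega)$, any estimator based on the entries in $\Omega$ equals $M_e$ with probability zero. For every $N\ge nr\ge2$ there is a distribution $\mathcal D$ for which $\E\,\mathcal D(\cl_r(\Omega))\le1-(nr-1)/(4N)$.
\end{thm}

\begin{table}[t]
\caption{Polynomial time exact recovery. The earlier results recover all of a fixed incoherent matrix. Ours assumes random singular vectors and recovers expected probability mass $1-\epsilon$.}
\begin{center}
\begin{tabular}{l|ll}
\hline
Method & Observed positions & Number of entries\\
\hline
CUR$+$ \cite{XJZ} & uniform rows, columns and entries & $nr\ln r$\\
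\cite{Hariri,Yan} & uniform & $nr\ln n$\\
\cite{BJ} & regular, nearly optimal spectral gap & $nr^2$\\
\cite{KLLST} & containing a uniform sample & $n\,\mathrm{poly}(r,\ln(n/\eta))$\\
CUR$\star$ & any distribution & $nr\ln^{O(1)}n/\epsilon$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}\label{sec:conclusion}
For random singular vectors, the entries that a pattern determines and the entries that can be efficiently computed differ by at most a polylogarithmic factor in the rank. The result is theoretical: we have not optimized the power of the logarithm or the running time, and we report no experiments. Our error bound can grow by a polynomial factor at every completion step, so useful noise guarantees remain open. Patterns that depend on the matrix itself are also outside our analysis.

\appendix
\section{Appendix}
\subsection{Supporting Theorems}
\begin{thm}\label{thm:nck} (Noncommutative Khintchine inequality~\cite{LP})
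Let $h\ge2$, let $X_i$ be fixed matrices with dimensions at most $e^h$, and let $g_i$ be independent random signs or standard Gaussians. Then
\[
\Big(\E\big\|\textstyle\sum_i g_iX_i\big\|^h\Big)^{1/h}\le C\sqrt h\,\max\Big(\big\|\sum_iX_iX_i^\top\big\|,\big\|\sum_iX_i^\top X_i\big\|\Big)^{1/2}.
\]
\end{thm}

\begin{thm}\label{thm:cheeger} (Cheeger's inequality~\cite{Chung})
If the normalized adjacency matrix of a multigraph has second eigenvalue above $1-\gamma$, one can find in polynomial time a nonempty set $S$, of at most half the total degree, that is left by at most $\sqrt{2\gamma}\sum_{a\in S}d_a$ edges.
\end{thm}

\begin{thm}\label{thm:so} (Concentration on $SO(r)$~\cite{Meckes})
If $\Theta$ is uniform on $SO(r)$ and $f$ is $1$-Lipschitz for the geodesic Frobenius distance, then $\Pr\{|f(\Theta)-\E f(\Theta)|\ge x\}\le2e^{-crx^2}$.
\end{thm}

\begin{thm}\label{thm:tal} (Talagrand's comparison inequality~\cite[Section 8.6]{Ver})
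Suppose that a centered random vector $\xi$ satisfies $\Pr\{|\langle\xi,z\rangle|\ge x\}\le2e^{-cx^2}$ for all unit $z$ and $x\ge0$. Then $\E\,\nu(\xi)\le C\,\E\,\nu(g)$ for every seminorm $\nu$, where $g$ is standard Gaussian.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:main}}
We state three results, deduce the theorem, and then prove them in turn. If $4k>m$, only Rule 1 is used and nothing is computed. In all probability estimates we may therefore assume $4k\le m$, which makes $n$ as large as we need.

\begin{lemma}\label{lem:progress}A web as required by Rule 4 always exists. Every web has $O(n^3)$ links, has at least $k$ rows and $k$ columns, and satisfies the following.
\begin{itemize}
\item[(W1)] Single nodes have degree at least $k$, and side nodes at least $4k^2$.
\item[(W2)] An attached vertex meets fewer than $4k$ bars. Two single nodes share at most one link. A single node and a side node share at most $4k$ links.
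\item[(W3)] If $n_{ab}$ counts the links between row node $a$ and column node $b$, the matrix $W_{ab}=n_{ab}/\sqrt{d_ad_b}$ has $\sigma_1(W)=1$ and $\sigma_2(W)\le1-\gamma$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:delete}
Let $R\ge13k$ and $e\notin H$. Suppose that a stress supported on the active part of $H\cup\{e\}$ is nonzero at $e$. Then such a stress still exists after Rule 1 or Rule 3.
\end{lemma}

\begin{thm}\label{thm:web}
Fix a web, and put $\viol(X)=\|X-\Pi X\Pi'\|_F+\|\Rt_H(X-M_{\rm w})\|_F$. With probability at least $1-n^{-13}$, every $X$ satisfies
\[
\|D^{1/2}XD'^{1/2}\|_*\ge\|D^{1/2}M_{\rm w}D'^{1/2}\|_*+n^{-C}\|X-M_{\rm w}\|_F-n^C\viol(X).
\]
In particular, $M_{\rm w}$ is the unique solution of (\ref{eq:opt}).
\end{thm}

While $H$ and the active set are fixed, Rule 4 increases the number of vertices covered by blocks. It is thus used at most $2n$ times, and Rule 2 enlarges each block at most $2n$ times. The active set shrinks at most $2n$ times for each $H$, and $H$ grows at most $n^2$ times. The number of steps is therefore polynomial.

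After $H$ grows for the last time, all vertices are deactivated. Lemma~\ref{lem:delete} gives $\cl_R(H)=H$, and hence $\cl_R(\Omega)\subseteq H$.

No choice made by the algorithm depends on $M$, so we can take a union bound over the at most $n^2$ steps that compute new entries. By the usual singular value bounds for Gaussian matrices~\cite{Ver}, any fixed $k$ or more rows of $U_0$ or $V_0$ have smallest singular value at least $1/n$, except with probability $O(e^{-ck})$. The same bounds show that the addition of $xy^\top$ changes the extreme singular values allowed in the model by constant factors. So, with probability $1-n^{-10}$, Theorem~\ref{thm:web} holds at every step, and all blocks and all matrices $M_{I,J'}$ used have $r$th singular value at least $(n\kappa)^{-C}$. In particular (\ref{eq:cur}) is valid.

Suppose that the current entries have error at most $\eta'\le(n\kappa)^{-C}$. After truncation to rank $r$, the pseudoinverses and the projections $\Pi,\Pi'$ have error at most $(n\kappa)^C\eta'$~\cite{StS}. This controls (\ref{eq:cur}). We implement (\ref{eq:opt}) by minimizing
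\[
\|D^{1/2}XD'^{1/2}\|_*+n^C\viol(X)
\]
over matrices with entries in $[-2,2]$. The data errors change this convex function by at most $(n\kappa)^C\eta'$. The ellipsoid method minimizes it to within $\eta'$ in time polynomial in $n$ and $\ln(1/\eta')$~\cite{GLS}. By Theorem~\ref{thm:web}, the result has error at most $(n\kappa)^C\eta'$. An initial precision of $\eta(n\kappa)^{-Cn^2}$ therefore suffices. \qed

\subsection{Proof of Lemma~\ref{lem:progress}}
Rules 1--3 do not apply when the webs are built. There are at most $2n$ blocks, so the initial number of links is $w_0=O(n^3)$.

Properties (W1) and (W3) follow from the construction. Every bar at an attached vertex leaves its block. A free vertex of a block therefore shares only its $4k$ pins with the opposite side. A vertex outside the block has fewer than $k$ neighbors in it. This proves (W2). Together, (W1) and (W2) give
\begin{equation}\label{eq:spread}
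n_{ab}\le d_b/k\quad\text{if $a$ is a single node},
\end{equation}
and likewise with rows and columns exchanged. Hence a web contains either a row side or at least $k$ single rows. The same holds for columns.

We next count deleted links. Charge each cut to its side of smaller total degree. A node is charged at most $\log_2(2w_0)$ times, so cuts delete $w_1\le2w_0\sqrt{2\gamma}\log_2(2w_0)$ links. Let discarded nodes delete $w_2$ further links. A node that takes $x$ links with it has already lost more than $3x$. Among those earlier losses, a cut link is counted at most twice and any other link at most once. Thus $3w_2\le2w_1+w_2$. With a small enough constant in $\gamma$, we get $w_1+w_2\le2w_1<w_0/36$.

Since Rule 3 does not apply, each block meets at least $4k^2$ pins and bars. A link meets at most two blocks, so ties are at most eight times as numerous as the other links. There are therefore at least $w_0/9$ pins and bars. Say that a vertex \emph{owns} its pins and the bars it selects. Each link has at most two owners. Consequently, some vertex $x$ keeps more than half of the links it owns. Let $I\times J$ be the rectangle of the web containing its node.

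If $x$ is in no block, we are done. Otherwise suppose that $I\times J\subseteq H$. We use the following observation.
\begin{quote}
A known active rectangle with at least $k$ rows and columns that contains a whole side of a block $B$ is contained in $B$.
\end{quote}
Indeed, if it contains the columns of $B$, its rows lie in $B$ because Rule 2 does not apply. Its columns then lie in $B$ for the same reason.

If $x$ is attached, or is free in exactly one block, its surviving links show that $I\times J$ contains a side of that block and a vertex outside the block. This contradicts the observation. If $x$ is in several blocks, it keeps pins to two of them. The rectangle then lies in both, so they have a common side, and the observation makes them equal. This is again a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:delete}}
We first need a fact about rank one matrices.

\begin{lemma}\label{lem:tensor}
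Let $\Lc$ be a bipartite graph with degrees at most $d$ and at most $d^2$ edges. For generic $p_i,q_j\in\R^s$ with $s\ge3d$, the matrices $p_iq_j^\top$, $(i,j)\in\Lc$, are linearly independent.
\end{lemma}
\begin{proof}
A dependence is a nonzero $\omega$ supported on $\Lc$ with $\sum\omega_{ij}p_iq_j^\top=0$. By the CUR identity, a matrix of rank $\rho$ is determined by $\rho$ rows and $\rho$ columns. The semialgebraic set of rank-$\rho$ matrices supported on $\Lc$ thus has dimension at most $\min(2\rho d,d^2)$.

Fix such an $\omega$ and factor it. The equation becomes $XY=0$, where $(X,Y)\in\R^{s\times\rho}\times\R^{\rho\times s}$ is a surjective linear image of $(p,q)$. Put $\rho'=\min(\rho,s)$. The solutions with $\operatorname{rank}X=t$ have codimension
\[
(s-t)(\rho-t)+ts\ge s\rho'-t\rho'+t^2\ge\tfrac34s\rho'>\min(2\rho d,d^2).
\]
So the configurations that admit a dependence have positive codimension.
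\end{proof}

A vertex removed by Rule 1 meets at most $4k\le R$ active edges of $H\cup\{e\}$. Its neighbors' vectors are independent, so the stress $\omega$ already vanishes on these edges.

For Rule 3, let $S$ and $P$ be the attached and free vertices of the block $B$. The set $S$ is nonempty because $|P|<k$. Let $\Lc$ consist of the active edges of $H\cup\{e\}$ from $S$ to vertices outside $B$. It has at most $4k^2$ edges, and its degrees are at most $4k$ because Rule 2 does not apply. The stress equations give
\[
0=\sum_{i\in S}p_i\Big(\sum_j\omega_{ij}q_j\Big)^\top-\sum_{j\in S}\Big(\sum_i\omega_{ij}p_i\Big)q_j^\top .
\]
Edges within $S$ cancel. On each side, apply a surjection onto $\R^{R-k}$ that annihilates the vectors of $P$ and depends only on them. What remains is a linear relation indexed by $\Lc$, with coefficients $\pm\omega_{ij}$, among generic vectors in dimension at least $12k$. By Lemma~\ref{lem:tensor}, $\omega$ vanishes on $\Lc$. In particular, $e$ has no end in $S$.

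Let $\omega'$ be the part of $\omega$ on edges meeting $S$. It is supported in $B$ and satisfies the stress equations at $S$, so
\[
\sum_{i\in P}p_i\Big(\sum_j\omega'_{ij}q_j\Big)^\top=\sum_{i,j}\omega'_{ij}p_iq_j^\top=\sum_{j\in P}\Big(\sum_i\omega'_{ij}p_i\Big)q_j^\top .
\]
This matrix therefore equals $\sum_{i,j\in P}\omega''_{ij}p_iq_j^\top$ for some $\omega''$. The vectors on each side of $P$ are independent, so $\omega'$ and $\omega''$ contribute equally to every stress equation. All positions within $P$ are in $H$. Hence $\omega-\omega'+\omega''$ is a stress of the required kind that avoids $S$. \qed

\subsection{Proof of Theorem~\ref{thm:web}}
We construct a dual certificate as a main term plus a small correction. Both are linear functions of an $r\times r$ matrix $G$. We estimate them for Gaussian $G$, and substitute the required orthogonal matrix at the end.

\subsubsection{Notation and a moment bound}
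Write
\[
M=USV^\top,\qquad S=(U^\top U)^{-1/2}\Theta\Sigma(V^\top V)^{-1/2},
\]
where $U,V$ are standard Gaussian with rows $u_i^\top,v_j^\top$, and $\Theta$ is independent and uniform on $SO(r)$. For the analysis, give each pin a new end vertex in its side node, and each tie a new end vertex in both nodes. The new vertices receive independent standard Gaussian vectors. The links now form a simple graph on vertices, and each end vertex belongs to one node. We write $e=(i,j)$ for a link, $a,b$ for the nodes of $i,j$, and $e\sim a$ if $e$ meets $a$. By (W2), at most $4k$ links at a side node meet any one vertex.

Let $w$ be the number of links and $\delta=\sqrt{r/k}$. By (\ref{eq:spread}), every single row node satisfies
\begin{equation}\label{eq:flat}
\textstyle\sum_bW_{ab}^2\le1/k,\qquad d_a\le w/k .
\end{equation}
For a row node $a$ and an end vertex $i$ in it, define
\[
(F_a,f_i,C_a)=\begin{cases}(u_i^\top,\ 1,\ 1)&\text{if $a$ is single},\\ (I_r,\ u_i,\ U_I^\top U_I/|I|)&\text{if $a$ is the row side of }I\times J.\end{cases}
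\]
Each node thus has $1$ or $r$ coordinates. We extend $f_i$ by zero to the coordinates of the other nodes. Let $F$ be the vertical stack of the $F_a$, and put
\[
\Fc=\bigoplus_aF_a,\qquad K_0=\bigoplus_ad_aI,\qquad K=\bigoplus_ad_aC_a .
\]
Define $f_j,F',\Fc',K_0',K'$ for columns in the same way. Every estimate for rows has a counterpart for columns.

For a vector $y$ indexed by links, set
\[
Y(y)=\sum_ey_ef_if_j^\top,\qquad Z(y)=K_0^{-1/2}Y(y)K_0'^{-1/2},\qquad \dv y=\big(Y(y)F',\ F^\top Y(y)\big).
\]
A pair $(x,x')$ with the same shape as $\dv y$ is a \emph{load}. It is \emph{balanced} if $F^\top x=x'F'$. Every $\dv y$ is balanced.

For a nonnegative random variable $X$ and a number $a$, write $X\lesssim a$ if $(\E X^h)^{1/h}\le h^Ca$ for all $h\ge L^2$. In this subsection, constants $C$ do not depend on $C_0$. The relation respects products and maxima over $n^C$ terms, and Markov's inequality gives
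\begin{equation}\label{eq:tail}
X\lesssim a\quad\Longrightarrow\quad\Pr\{X>L^Ca\}\le e^{-L^2}.
\end{equation}
The next lemma is Rudelson's symmetrization argument~\cite{Rud}.

\begin{lemma}\label{lem:moment}
Suppose that the pairs $(A_i,\At_i)$ are independent under a conditional expectation $\E'$. Let $A,\At$ be their vertical stacks, with dimensions at most $n^C$. Assume $\max_i\|A_i\|\lesssim\beta$ and $\max_i\|\At_i\|\lesssim\widetilde\beta$.
\begin{itemize}
\item[(a)] If $\|A\|\lesssim\alpha$ and $\|\At\|\lesssim\widetilde\alpha$, then $\|\At^\top A-\E'\At^\top A\|\lesssim\alpha\widetilde\beta+\widetilde\alpha\beta$.
\item[(b)] If $\|\E'A^\top A\|\lesssim\mu$, then $\|A\|^2\lesssim\mu+\beta^2$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), symmetrize and apply Theorem~\ref{thm:nck} to $X_i=\At_i^\top A_i$. Use $X_i^\top X_i\preceq\|\At_i\|^2A_i^\top A_i$, its transposed version, and H\"older's inequality. For (b), take $\At=A$. The same calculation bounds $x=(\E\|A\|^{2h})^{1/(2h)}$ by $x^2\le h^C(\mu+\beta x)$.
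\end{proof}

Direct applications, using (W1), (W2) and (\ref{eq:flat}), give
\begin{equation}\label{eq:basic}
\Big\|\sum_{e\sim a}f_if_i^\top\Big\|\lesssim d_a,\qquad \|C_a-I\|,\ \|S_1-I\|,\ \|S_2-I\|\lesssim\delta,
\end{equation}
where $S_1=F^\top KF/w$ and $S_2=F'^\top K'F'/w$. Also, any $d$ of the Gaussian vectors form a matrix of squared norm $\lesssim d+r$. Below, $\E_G$ denotes expectation over an independent $r\times r$ matrix $G$ with $N(0,1/r)$ entries. Note that $\|G\|\lesssim1$.

\subsubsection{The main term}
\begin{lemma}\label{lem:mainterm}
Let $y^0[G]_e=u_i^\top Gv_j$. There is a decomposition $Z(y^0[G])=Z_1[G]+Z_2[G]$, linear in $G$ and independent of $\Theta$, such that
\[
\sup_{O\ \mathrm{orthogonal}}\big(\sigma_{r+1}(Z_1[O])-1+\gamma\big)_+\lesssim\sqrt\delta,\qquad \E_G\|Z_2[G]\|\lesssim\sqrt\delta .
\]
\end{lemma}
\begin{proof}
Put $Z_0=Z(y^0[G])$. Let $\E_1$ and $\E_2$ average over the vectors of the end vertices in row sides and column sides, respectively. Then $\E_1\E_2Z_0=\Fc(W\otimes G)\Fc'^\top$.

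We first show that $\|Z_0-\E_1Z_0\|\lesssim\delta$. Consider an end vertex $i$ in a row side, of degree $d_i\le4k$. Let $V_i$ and $Q_i$ have rows $v_j^\top$ and $f_j^\top/\sqrt{d_b}$, respectively, for its neighbors $j$. Put $B_i=V_i^\top Q_i$. We have $\|V_i\|^2\lesssim k$ and $\|V_i\|_F^2\lesssim rd_i$. The matrix $Q_i^\top Q_i$ is block diagonal. Its blocks have norm at most $1/d_b$ at single nodes and $\lesssim k/d_b$ at side nodes. Hence $\|Q_i\|^2\lesssim1/k$, while $\|\sum_iQ_i^\top Q_i\|\lesssim1$ by (\ref{eq:basic}). It follows that
\[
\|B_i\|_F^2\lesssim rd_i/k,\qquad \Big\|\sum_iB_i^\top B_i\Big\|\lesssim k.
\]
The contribution of $i$ to $Z_0$ is $\At_i^\top A_i$, where $\At_i=f_i^\top/\sqrt{d_a}$ and $A_i=u_i^\top GB_i$. Restrict to a class $d\le d_i<2d$. By (\ref{eq:basic}) and Lemma~\ref{lem:moment}(b),
\[
\|\At_i\|^2\lesssim r/k^2,\qquad\|\At\|^2\lesssim1/d,\qquad\|A_i\|^2\lesssim rd/k,\qquad\|A\|^2\lesssim k .
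\]
Lemma~\ref{lem:moment}(a), summed over $O(L)$ classes, proves the claim. By symmetry and Jensen's inequality, $\|Z_0-\E_1\E_2Z_0\|\lesssim\delta$.

Now split $W=W_1+W_2$, where $W_1$ contains the singular values above $\sqrt\delta$. Define $Z_1[G]=\Fc(W_1\otimes G)\Fc'^\top$. Let $P$ project onto the column space of $W_1$. At a single node, (\ref{eq:flat}) gives $P_{aa}\le1/(k\delta)$. The matrix $\Fc(P\otimes I)$ has expected Gram matrix $P\otimes I$. Its random rows are independent and have squared norms $\lesssim\delta$. Applying Lemma~\ref{lem:moment} to these rows gives $(\|\Fc(P\otimes I)\|-1)_+\lesssim\sqrt\delta$. The first assertion follows, since $\sigma_{r+1}(W_1\otimes O)\le1-\gamma$.

Finally, put $B=\Fc(W_2\otimes G)$. Given $G$, its expected Gram matrix has norm at most $\delta\|G\|^2$, and its random rows have squared norms $\lesssim r/k$. So $\|B\|^2\lesssim\delta$. Given $B$, the matrix $B\Fc'^\top\Fc'B^\top$ has mean $BB^\top$. The random columns of $B\Fc'^\top$ are independent Gaussian vectors, with expected squared norms
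\[
\sum_a(W_2)_{ab}^2\|F_aG\|_F^2\lesssim r/k .
\]
Another application of Lemma~\ref{lem:moment}(b) gives $\|B\Fc'^\top\|^2\lesssim\delta$. This proves the second assertion.
\end{proof}

\subsubsection{The correction}
Equip $\R^{r\times r}$ and the space of loads with the Frobenius norm. For a linear map $y:G\mapsto y[G]$, let $y_{\sim a}$ be its restriction to the links at node $a$. Define a norm by
\[
\en(y)=\max\Big(\max_{a\ \rm single}\frac{\|y_{\sim a}\|}{\sqrt{rd_a}},\ \max_{a\ \rm side}\frac{\|y_{\sim a}\|}{\sqrt{d_a}}\Big),
\]
where both row and column nodes are included. Note that $\en(yQ)\le\en(y)\|Q\|$ for every operator $Q$ on $\R^{r\times r}$.

\begin{lemma}\label{lem:energy}
We have $\sup_{\en(y)\le1}\E_G\|Z(y[G])\|\lesssim1$.
\end{lemma}
\begin{proof}
For a unit vector $z$ put $\zeta_e=f_i^\top z/\sqrt{d_a}$. By (\ref{eq:basic}), $\sum_e\zeta_e^2\lesssim1$ uniformly in $z$. Then
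\[
\E_G\|Z(y[G])^\top z\|^2=\sum_b\frac1{d_b}\E_G\Big\|\sum_{e\sim b}y[G]_e\zeta_ef_j\Big\|^2\le\sum_b\frac{\|y_{\sim b}\|^2}{rd_b}\sum_{e\sim b}\zeta_e^2\|f_j\|^2\lesssim1 ,
\]
because $\|f_j\|^2=1$ at single nodes and $\|f_j\|^2\lesssim r$ at side nodes. The same holds on the other side. Apply Theorem~\ref{thm:nck} to the entries of $G$.
\end{proof}

We now create fresh randomness. Let $T=5L$ and write
\[
u_i=\frac1T\sum_{s=1}^Tu_i^s,\qquad v_j=\frac1T\sum_{t=1}^Tv_j^t,
\]
with independent $N(0,TI_r)$ summands. Each of the $2T$ families $u^s,v^t$ is a \emph{layer}. Given an operator $\Gamma_a$ on $\R^{r\times r}$ at every node, let $\Lambda^{s,t}(\Gamma)$ map $G$ to the load with components
\[
d_a(u_i^s)^\top\Gamma_a[G]\ \text{ at a single row},\quad d_b\Gamma_b[G]v_j^t\ \text{ at a single column},\quad d_a\Gamma_a[G]\ \text{ at a side}.
\]
We call this map an \emph{atom of depth $\ell$} if all $\|\Gamma_a\|\le1$ and $\Gamma$ is a function of a fixed set of at most $\ell$ layers that excludes $u^s$ and $v^t$.

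\begin{lemma}\label{lem:step}
Let $\ell+4<T$. Let operators $\Phi_e$, with $\|\Phi_e\|\le1$, be functions of a fixed set of at most $\ell$ layers excluding $u^s,v^t$. Define
\[
y^{s,t}_\Phi[G]_e=(u_i^s)^\top\Phi_e[G]v_j^t,\qquad(\partial\Phi)_a=\frac1{d_a}\sum_{e\sim a}\Phi_e .
\]
Then $\en(y_\Phi^{s,t})\lesssim1$. Moreover, $\dv y^{s,t}_\Phi-\Lambda^{s,t}(\partial\Phi)$ is a linear combination of at most $3T^2$ atoms of depth $\ell+4$, with coefficients of size $\lesssim\delta$.
\end{lemma}
\begin{proof}
For a set $\Lc$ of links, consider
\[
\Psi:G\mapsto(\Phi_e[G]v_j^t)_{e\in\Lc},\qquad\Xi:G\mapsto((u_i^s)^\top\Phi_e[G]v_j^t)_{e\in\Lc}.
\]
Averaging over one layer gives $\E_{v^t}\Psi^\top\Psi=T\sum_{e\in\Lc}\Phi_e^\top\Phi_e$ and $\E_{u^s}\Xi^\top\Xi=T\Psi^\top\Psi$.

If all links of $\Lc$ meet one row vertex, Lemma~\ref{lem:moment}(b) gives $\|\Psi\|^2\lesssim|\Lc|+r$, and so $\|\Xi\|^2\lesssim r(|\Lc|+r)$. If $\Lc$ is the set of links at a side node $a$, group $\Psi$ by column vertex and $\Xi$ by row vertex. Every group has squared norm $\lesssim rk\le d_a$. Applying the same lemma first to $\Psi$ and then to $\Xi$ gives $\|\Psi\|^2,\|\Xi\|^2\lesssim d_a$. By symmetry this proves the bound on $\en$.

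Let $\widetilde\Psi,\widetilde\Xi$ be the same maps with $\Phi_e=I$ and layers $s',t'$. They satisfy the same bounds. Let $\Lc$ be the set of links at $a$. At a single row, the component of $\dv y_\Phi^{s,t}[G]$ is $(u_i^s)^\top T^{-1}\sum_{t'}\widetilde\Psi^\top\Psi[G]$. Lemma~\ref{lem:moment}(a), applied in the layer $v^t$, gives
\[
\big\|\widetilde\Psi^\top\Psi-T\mathbf 1_{t=t'}\,d_a(\partial\Phi)_a\big\|\lesssim\sqrt{rd_a}\le\delta d_a .
\]
At a side node the component is $T^{-2}\sum_{s',t'}\widetilde\Xi^\top\Xi[G]$, and $\E_{u^s}\widetilde\Xi^\top\Xi=T\mathbf 1_{s=s'}\widetilde\Psi^\top\Psi$. Applying the lemma in $u^s$ and then in $v^t$ gives
\[
\big\|\widetilde\Xi^\top\Xi-T^2\mathbf 1_{s=s',\,t=t'}\,d_a(\partial\Phi)_a\big\|\lesssim\sqrt{rkd_a}\le\delta d_a .
\]

Separate the errors into those at single rows (one for each $t'$), at single columns (one for each $s'$), and at side nodes (one for each $s',t'$). Each uses at most four more layers. The error operators at single rows do not use $u^s$, and those at single columns do not use $v^t$. Any superscript of $\Lambda$ that does not affect a given part can be chosen among its unused layers. Dividing each part by its maximum operator norm gives the required atoms.
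\end{proof}

\begin{lemma}\label{lem:lift}
Fix at most $n^C$ atoms $\Lambda_\alpha$ of depth $4$. With probability at least $1-n^{-14}$, both of the following hold.
\begin{itemize}
\item[(a)] Every balanced load $x$ equals $\dv y$ for some $y$ with $\|y\|\le n^C\|x\|_F$.
\item[(b)] For all operators $Q_\alpha$ such that $\Lambda=\sum_\alpha\Lambda_\alpha Q_\alpha$ takes balanced values, there is a linear map $y$ with $\dv y=\Lambda$ and $\en(y)\le L^C\sum_\alpha\|Q_\alpha\|$.
\end{itemize}
The operators $Q_\alpha$ may depend on all the layers.
\end{lemma}
\begin{proof}
Let $\chi$ equal $I$ at row nodes and $0$ at column nodes, and put $\Lambda_*=\Lambda^{1,1}(\chi)$. Take an atom $\Lambda^{s,t}(\Gamma)$ of depth $\ell\le4L$. Set
\[
Q=\frac1w\Big(\sum_{a\ \rm row}d_a\Gamma_a-\sum_{b\ \rm column}d_b\Gamma_b\Big),\qquad g_a=\Gamma_a-Q,\qquad g_b=-\Gamma_b .
\]
Then $\|Q\|\le2$ and $g$ has degree-weighted mean zero. Let $P$ be the random walk on the web. By (W3), after $h$ steps the lazy walk is within $\min(2,\sqrt{2w}(1-\gamma/2)^h)$ of stationarity in $\ell_1$. Hence
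\[
\phi=\frac12\sum_{h\ge0}\Big(\frac{I+P}2\Big)^hg
\]
satisfies $(I-P)\phi=g$ and $\max_a\|\phi_a\|\le CL^3$. The operators $\Phi_e=\phi_a-\phi_b$ use the same layers as $\Gamma$, and $\partial\Phi=\Gamma-\chi Q$. Apply Lemma~\ref{lem:step}, after scaling, to each term of
\[
y=y^{s,t}_\Phi+(y_I^{s,1}-y_I^{1,1})Q .
\]
We obtain
\begin{equation}\label{eq:iterate}
\Lambda^{s,t}(\Gamma)=\dv y+\Lambda_*Q+\sum_\beta\Lambda_\beta Q_\beta,\qquad\en(y)\lesssim1,\qquad\sum_\beta\|Q_\beta\|\lesssim\delta,
\end{equation}
with at most $9T^2$ atoms $\Lambda_\beta$ of depth $\ell+4$.

Add to the initial list the atoms $\Lambda^{1,1}(\Gamma)$ in which $\Gamma$ is $I$ at one node and zero elsewhere. Apply (\ref{eq:iterate}) recursively for $L$ rounds. The atoms that appear do not depend on the $Q_\alpha$, and there are $e^{O(L\ln L)}$ of them. By (\ref{eq:tail}), all the bounds hold simultaneously with factors $L^C$, except with probability $n^{-15}$. Given any constant $C_1$, we can choose $C_0$ so that $L^C\delta\le e^{-C_1}$. Every atom has operator norm at most $n^C$ when all layer vectors have norm at most $n$, an event we include. Thus, with $\mu=\sum_\alpha\|Q_\alpha\|$, there are $y$ and $Q$ such that
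\[
\|\Lambda-\dv y-\Lambda_*Q\|\le n^{C-C_1}\mu,\qquad\en(y)\le L^C\mu .
\]

Apply the map $(x,x')\mapsto F^\top x-x'F'$. It annihilates $\Lambda$ and $\dv y$. It sends $\Lambda_*[G]$ to
\[
\Big(\sum_{a\ \text{single row}}d_au_i(u_i^1)^\top+\sum_{a\ \text{row side}}d_aI\Big)G .
\]
By (\ref{eq:flat}) and Lemma~\ref{lem:moment}, the matrix in parentheses differs from $wI$ by $\lesssim\delta w$. Hence $\|Q\|\le n^{C-C_1}\mu$, and
\begin{equation}\label{eq:approx}
\|\Lambda-\dv y\|\le n^{C-C_1}\mu .
\end{equation}

Except with probability $n^{-15}$, the vectors $u_i^1,v_j^1$ at single nodes have norm at least $n^{-20}$. Every linear map $\Lambda$ into loads is then a combination of the added atoms with $\mu\le n^C\|\Lambda\|$. For large $C_1$, (\ref{eq:approx}) at least halves the norm of any balanced $\Lambda$. Summing a geometric series solves $\dv y=\Lambda$ exactly, with $\en(y)\le n^C\|\Lambda\|$. This proves (a). Applying this exact solution to the residual in (\ref{eq:approx}) proves (b).
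\end{proof}

\subsubsection{The certificate}
Consider the balanced load
\[
\Lambda^0[G]=\big(KFS_1^{-1/2}GS_2^{1/2},\ S_1^{1/2}GS_2^{-1/2}F'^\top K'\big).
\]
We claim that $\Lambda^0-\dv y^0$ has the form in Lemma~\ref{lem:lift}(b), with $\sum\|Q_\alpha\|\le L^C\delta$, outside an event of probability $n^{-15}$. There are three contributions.
\begin{itemize}
\item Since $y^0=T^{-2}\sum_{s,t}y_I^{s,t}$, Lemma~\ref{lem:step} handles $\dv y^0[G]-(K_0FG,\,GF'^\top K_0')$.
\item The maps $G\mapsto(K_0FG,0)$ and $G\mapsto(0,GF'^\top K_0')$ are averages of atoms of depth $0$. By (\ref{eq:basic}), the multiplications by $S_1^{\mp1/2}$ and $S_2^{\pm1/2}$ differ from the identity by at most $L^C\delta$.
\item The differences $K-K_0$ and $K'-K_0'$ are supported on side nodes. At a row side, $C_a-I$ is the average over $s,s'$ of $|I|^{-1}\sum_{i\in I}u_i^s(u_i^{s'})^\top-T\mathbf 1_{s=s'}I_r$. Each term uses two layers and has norm $\lesssim\delta$.
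\end{itemize}
We therefore have a linear map $y^1$, independent of $\Theta$, with $\dv(y^0+y^1)=\Lambda^0$ and $\en(y^1)\le L^C\delta$. By Lemmas~\ref{lem:mainterm} and~\ref{lem:energy}, the seminorm
\[
\nu(G)=\|Z_2[G]+Z(y^1[G])\|
\]
satisfies $\E_G\,\nu(G)\le L^C\sqrt\delta$. Fix all the Gaussian vectors so that the preceding estimates hold and $A=S_1^{1/2}(U^\top U)^{-1/2}$ has condition number at most $2$.

Let $O$ be the orthogonal polar factor of $S_1^{1/2}SS_2^{1/2}=A\Theta B$, where $B$ is now a fixed invertible matrix. We need the relative perturbation bound for polar factors~\cite{Li} in its differential form. Perturb a matrix with singular values $\tau_\alpha$ by left multiplication with $I+\epsilon X$. In its singular bases, the derivative of the polar factor has entries
\[
\frac{X_{\alpha\beta}\tau_\beta-X_{\beta\alpha}\tau_\alpha}{\tau_\alpha+\tau_\beta},
\]
so its Frobenius norm is at most $2\|X\|_F$. Thus $O$ is a $4$-Lipschitz function of $\Theta$, whatever $\Sigma$ is. It is an odd function, and $r$ is even, so $\E O=0$. Theorems~\ref{thm:so} and~\ref{thm:tal} give $\E\,\nu(O)\le C\,\E_G\,\nu(G)$. The Lipschitz constant of $\nu$ is at most $C\sqrt r\,\E_G\,\nu(G)$, as one sees by bounding $\nu$ below by the absolute value of a norming linear functional. Using Theorem~\ref{thm:so} again, we get $\nu(O)\le L^C\sqrt\delta$ except with probability $2e^{-L^2}$.

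The matrices $\Uh=K^{1/2}FS_1^{-1/2}/\sqrt w$ and $\Vh=K'^{1/2}F'S_2^{-1/2}/\sqrt w$ have orthonormal columns. Define
\[
Z_*=K^{-1/2}\,Y(y^0[O]+y^1[O])\,K'^{-1/2}.
\]
The equation for the divergence says that $Z_*\Vh=\Uh O$ and $\Uh^\top Z_*=O\Vh^\top$. Lemma~\ref{lem:mainterm}, (\ref{eq:basic}) and the bound on $\nu(O)$ give
\[
\sigma_{r+1}(Z_*)\le1-\gamma+L^C\sqrt\delta\le1-\gamma/2
\]
for large $C_0$. Write $X_\perp=(I-\Uh\Uh^\top)X(I-\Vh\Vh^\top)$ and $X_\parallel=X-X_\perp$. The singular values of $Z_*$ are $r$ ones together with those of $(Z_*)_\perp$. Hence
\begin{equation}\label{eq:cert}
(Z_*)_\parallel=\Uh O\Vh^\top,\qquad\|(Z_*)_\perp\|\le1-\gamma/2 .
\end{equation}

It remains to derive the stated inequality. Replacing $X$ by $\Pi X\Pi'$ changes every term by at most $n^C\viol(X)$, so assume $X=\Pi X\Pi'$. Let $\mathcal U$ be block diagonal, with blocks $1$ at single rows and $U_I$ at row sides, and define $\mathcal V$ similarly. Then $X=\mathcal UX_0\mathcal V^\top$ for a unique $X_0$, and
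\[
M_{\rm w}=\mathcal UFSF'^\top\mathcal V^\top,\qquad\|D^{1/2}XD'^{1/2}\|_*=\|K^{1/2}X_0K'^{1/2}\|_* .
\]
All these changes of coordinates distort norms by at most $n^C$. For every link,
\[
|f_i^\top(X_0-FSF'^\top)f_j|\le n^C\viol(X).
\]
Indeed, for a bar this is the error at one known position. For a pin or a tie, all positions between its two nodes are known.

Put $\Delta=K^{1/2}(X_0-FSF'^\top)K'^{1/2}$. It follows that $|\langle Z_*,\Delta\rangle|\le n^C\viol(X)$. The polar factor of $K^{1/2}FSF'^\top K'^{1/2}$ is $\Uh O\Vh^\top$. By the subgradient inequality and (\ref{eq:cert}), the objective at $X$ exceeds that at $M_{\rm w}$ by at least
\[
\langle\Uh O\Vh^\top,\Delta\rangle+\|\Delta_\perp\|_*\ge\frac\gamma2\|\Delta_\perp\|_*-n^C\viol(X).
\]
Finally, apply Lemma~\ref{lem:lift}(a) to the balanced load $(X_1F',F^\top X_1)$, where $X_1=K^{1/2}\Delta_\parallel K'^{1/2}$. It gives $Z'=K^{-1/2}Y(y)K'^{-1/2}$ with $Z'_\parallel=\Delta_\parallel$ and $\|y\|\le n^C\|\Delta_\parallel\|_F$. Then
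\[
\|\Delta_\parallel\|_F^2=\langle Z',\Delta\rangle-\langle Z',\Delta_\perp\rangle\le n^C\|\Delta_\parallel\|_F\big(\viol(X)+\|\Delta_\perp\|_F\big).
\]
The last two displays prove the inequality. The exceptional probabilities sum to less than $n^{-13}$. \qed

\subsection{Proof of Theorem~\ref{thm:dist}}
The differentials defining $\cl_R$ lie in a space of dimension $R(n+m)$. Among $N+1$ draws, those outside the closure of the other $N$ have independent differentials, so there are at most $R(n+m)$ of them. By exchangeability, the last draw is outside $\cl_R(\Omega)\subseteq H$ with probability at most $R(n+m)/(N+1)$. In the sequential setting, each entry that is read lies outside the closure of the earlier ones. Their differentials are again independent. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $e\notin\cl_r(\Omega)$. Near almost every $(U,V)$, the constant rank theorem gives local coordinates in which $M_e$ is one coordinate and the observed entries depend only on the others. By Fubini's theorem, any measurable function of the observed entries equals $M_e$ only on a null set.

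For the second assertion, give mass $1/N$ to each position in the first $r$ columns, and add the remaining mass to one of them. These $nr$ positions have independent differentials at rank $r$, so an unsampled one is outside $\cl_r(\Omega)$. Each of the other $nr-1$ positions is unsampled with probability $(1-1/N)^N\ge1/4$. \qed

\end{document}
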